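\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fct}[thm]{Fact}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Approximating $L_1$-distances between piecewise polynomial densities using random Riemann sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of approximating, with relative error $\eps$, all $L_1$-distances among $m$ densities, each made of $n$ polynomial pieces of degree $d$. Mahalanabis and \v{S}tefankovi\v{c} did this with $\Ot(m(m+n)d^3\eps^{-3})$ operations, using Cauchy random projections. We show that $\Ot(mnd)$ operations and polylogarithmically many matrix products of shape $m\times\eps^{-2}\times m$ are enough.

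With schoolbook multiplication the total is $\Ot(mnd+m^2\eps^{-2})$. With fast multiplication it is $\Ot(mnd+m^2)$ for every $\eps\ge m^{-0.08}$. This is the size of the input plus the size of the output, and it is optimal up to logarithmic factors. The bounds do not depend on the lengths of the pieces or on the sizes of the distances.

The main tool is a linear sketch for the $L_1$-norm whose coordinates are randomly shifted Riemann sums. All $\Ot(\eps^{-2})$ coordinates of the sketch of a density can be computed together in $\Ot(nd+\eps^{-2})$ operations.
\end{abstract}

\section{Introduction}

Let $\cF=\{f_1,\dots,f_m\}$ be a family of probability densities on the real line, and suppose that we need the table of all distances $\|f_j-f_k\|_1$. Such a table is used, for instance, to select a density estimate from $\cF$ quickly~\cite{MS08}. We deal with mixtures of polynomial components, which include histograms, splines, and kernel estimates with the Epanechnikov kernel. Given $d\ge1$, we call
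\[
 p_1\one_{[\alpha_1,\beta_1)}+\dots+p_r\one_{[\alpha_r,\beta_r)}
\]
an \emph{$r$-term function} if the $p_i$ are polynomials of degree at most $d$ and the intervals are bounded. The intervals may overlap. The function is given by the endpoints and the coefficients. From now on every $f_j$ is an $n$-term function, $m\ge2$, and $\eps,\delta\in(0,1/2]$.

As in~\cite{MS09}, a \emph{$(\delta,\eps)$-relative-error approximation} is a random table $(D_{jk})$ for which the event
\begin{equation}\label{e:goal}
 (1-\eps)D_{jk}\le\|f_j-f_k\|_1\le(1+\eps)D_{jk}\qquad\text{for all } j,k
\end{equation}
has probability at least $1-\delta$. Estimates that differ from the true distances by at most an $\eps/2$ fraction of those distances satisfy \eqref{e:goal}. Again as in~\cite{MS09}, we count operations on real numbers. Ours are arithmetic, comparisons, drawing a uniform random number, and the functions $\lfloor\cdot\rfloor$, $\exp$, $\ln$, $\sin$, $\cos$, $\arccos$. The notation $\Ot$ hides a fixed power of $\ln(mnd/(\eps\delta))$.

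Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS09} extended the Cauchy projections of Indyk~\cite{I06} to densities. They obtained the bound
\begin{equation}\label{e:old}
 O\big(m(m+n)\,d^3\eps^{-3}\ln(m/\delta)\big),
\end{equation}
and the bound $O(m(m+n)\eps^{-2}\ln(m/\delta))$ for $d=1$. We know of no later improvement. One can lower the power of $d$ by discretizing according to the Chebyshev measure, as is done in polynomial regression~\cite{KKP17,MMMWZ23}, but two costs of the method remain. Every piece is charged once for each of about $\eps^{-2}$ projections, and so is every pair of densities.

For vectors listed coordinate by coordinate, the first cost is removed by sketches with fast updates~\cite{NW10,KNPW11}. These do not help directly, because one piece of $f_j$ can contain about $mn$ endpoints of the other densities and so stands for that many coordinates. Sketches built from range-summable variables~\cite{FKSV02,MWXO22} handle a whole interval at once, but pay for it in every projection. The second cost, $m^2\eps^{-2}$, also appears in recent algorithms for distance matrices of vectors~\cite{IS22,KLP25}. For Hamming distances it can be replaced by the cost of a rectangular matrix product~\cite{CGKKP20,U26a}.

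We address both costs. Let $M(m,q)\ge m^2+mq$ be a bound on the number of operations needed to multiply a real $m\times q$ matrix by a $q\times m$ matrix. Our main result (Theorem~\ref{t:main}) replaces \eqref{e:old} by
\begin{equation}\label{e:new}
 \Ot\big(mnd+M(m,\lceil\eps^{-2}\rceil)\big).
\end{equation}
Thus the size of the input is no longer multiplied by any power of $1/\eps$. To our knowledge this is new even for piecewise uniform densities. For $\eps\ge m^{-0.08}$ the bound is $\Ot(mnd+m^2)$, which is optimal up to logarithmic factors. The gain is in the powers of $d$ and $1/\eps$; when both are constant, \eqref{e:old} has fewer logarithms than \eqref{e:new}.

Section~\ref{s:riemann} estimates an $L_1$-norm from Riemann sums, and Section~\ref{s:fast} computes many such sums at once. The number of sums depends on how short the pieces are. Section~\ref{s:lengths} removes this dependence, which already gives the bound $\Ot(mnd+m^2\eps^{-2})$. Section~\ref{s:product} turns the estimates for all pairs into a matrix product. Two facts from approximation theory are proved in the appendix.

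\section{Random Riemann sums}\label{s:riemann}

Uzna\'nski~\cite[Lemma~3.1]{U26a} estimates the size of a set by hashing it to the leaves of a binary tree and sampling nodes whose two children both hold an odd number of elements. The mean is correct for every hash function, and the variance is controlled by collisions of pairs, so a single hash function serves all the samples. We follow the same plan for real functions. Cancellation of signs takes the place of parity, and the hash function folds the line modulo a random period. (Hashing by folding is familiar from sparse Fourier transforms, see, e.\,g.,~\cite{HIKP12}.) We choose folding because it keeps the number of pieces small.

In this section $g$ is a function that vanishes outside $[0,1)$ and has finite total variation $V(g)$ on $\R$. For $h>0$ and $y\in[0,1)$ let
\[
 S_{h,y}(g)=h\sum_{i\in\Z}g\big((i+y)h\big),\qquad
 N_h(g)=\int_0^1|S_{h,y}(g)|\,{\rm d}y.
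\]
If $h\ge1$, only the term $i=0$ can be nonzero. For any $h$, comparing the $i$-th term with the integral of $g$ over $[ih,(i+1)h)$ gives $|S_{h,y}(g)-\int g|\le hV(g)$. Hence
\begin{equation}\label{e:ends}
 N_h(g)=\|g\|_1\quad(h\ge1),\qquad
 \Big|N_h(g)-\big|{\textstyle\int} g\big|\Big|\le hV(g)\quad(h>0).
\end{equation}

We pass from one of these extremes to the other by halving $h$. The terms of $S_{h,y}(g)$ with even $i$ and with odd $i$ add up, respectively, to
\[
 X_{h,y}(g)=\tfrac12S_{2h,\,y/2}(g),\qquad
 Y_{h,y}(g)=\tfrac12S_{2h,\,(y+1)/2}(g).
\]
Thus $\int_0^1(|X_{h,y}(g)|+|Y_{h,y}(g)|)\,{\rm d}y=N_{2h}(g)$. Writing $\psi(a,b)=|a|+|b|-|a+b|$, we get
\begin{equation}\label{e:step}
 \int_0^1\psi\big(X_{h,y}(g),Y_{h,y}(g)\big)\,{\rm d}y=N_{2h}(g)-N_h(g).
\end{equation}
Since $0\le\psi(a,b)\le2\min(|a|,|b|)$, we have $\psi(a,b)^2\le4|ab|$. The second moment of a single Riemann sum cannot be bounded in terms of $\|g\|_1$, but the expected product of its two halves can.

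\begin{lem}\label{l:pair}
Let $H>0$. If $h$ is uniform on $[H,2H]$ and $y$ is independent and uniform on $[0,1)$, then
\[
 \E\,|X_{h,y}(g)\,Y_{h,y}(g)|\le2\|g\|_1^2.
\]
\end{lem}

\begin{proof}
Let $A(z)=\int|g(x)g(x+z)|\,{\rm d}x$. This function is even, and $\int_0^\infty A=\|g\|_1^2/2$. The two halves use disjoint sets of indices, so
\[
 |X_{h,y}(g)Y_{h,y}(g)|\le h^2\sum_{k\ge1}\sum_{i\in\Z}\big|g((i+y)h)\,g((i+y)h+kh)\big|.
\]
The integral of the right-hand side over $y$ is $h\sum_{k\ge1}A(kh)$. Averaging over $h$ and using $h/H\le2$, we obtain
\[
 \E\,|X_{h,y}(g)Y_{h,y}(g)|\le2\sum_{k\ge1}\frac1k\int_{kH}^{2kH}A(z)\,{\rm d}z.
\]
Fix $z$. If $k_0$ is the least $k\ge1$ with $kH\le z\le2kH$, then every such $k$ lies in $[k_0,2k_0]$, and their reciprocals sum to at most $(k_0+1)/k_0\le2$. The right-hand side is therefore at most $4\int_0^\infty A$.
\end{proof}

\begin{dfn}\label{d:sketch}
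Let $L,t$ be positive integers. Draw $\rho$ uniformly from $[1,2]$ and put $h_\ell=2^{-\ell}\rho$. For $\ell\in[L]$ and $i\in[t]$ draw independent uniform $y_{\ell i}\in[0,1)$. The \emph{sketch} of $g$ consists of $\int g$ and the $2Lt$ numbers
\[
 X_{\ell i}(g)=X_{h_\ell,y_{\ell i}}(g),\qquad Y_{\ell i}(g)=Y_{h_\ell,y_{\ell i}}(g).
\]
The sketch is linear in $g$. From it we form the estimate
\begin{equation}\label{e:est}
 \widehat N(g)=\big|{\textstyle\int} g\big|+\frac1t\sum_{\ell=1}^L\sum_{i=1}^t\psi\big(X_{\ell i}(g),Y_{\ell i}(g)\big).
\end{equation}
\end{dfn}

\begin{lem}\label{l:est}
We have $\E\,\big|\widehat N(g)-\|g\|_1\big|\le\sqrt{8L/t}\,\|g\|_1+2^{1-L}V(g)$.
\end{lem}

\begin{proof}
Condition on $\rho$. By \eqref{e:step} the mean of $\widehat N(g)$ telescopes to $|\int g|+N_\rho(g)-N_{h_L}(g)$. By \eqref{e:ends} this is within $2^{1-L}V(g)$ of $\|g\|_1$, whatever the value of $\rho$. The summands in \eqref{e:est} are conditionally independent, so Lemma~\ref{l:pair} gives
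\[
 \E\,{\rm Var}\big(\widehat N(g)\mid\rho\big)
 \le\frac4{t^2}\sum_{\ell,i}\E\,|X_{\ell i}(g)Y_{\ell i}(g)|\le\frac{8L}{t}\|g\|_1^2.
\]
By the Cauchy--Schwarz inequality, the expected distance of $\widehat N(g)$ from its conditional mean is at most the square root of this quantity.
\end{proof}

\section{Riemann sums of piecewise polynomials}\label{s:fast}

The sketch uses many shifts but only $L$ mesh sizes. For a fixed mesh size, the Riemann sum of a piecewise polynomial is a piecewise polynomial in the shift. We can therefore compute it once and then evaluate it at all the shifts. We use the following standard results; see~\cite{GG13} for the first four items and~\cite{BSS10} for the last.

\begin{fct}\label{f:poly}
For polynomials of degree $O(d)$, each of the following takes $O(d\log^2(d+1))$ operations: multiplication; inversion as a power series to order $O(d)$; the substitution $p(x)\mapsto p(ax+b)$; evaluation at $d$ points; conversion, in either direction, between the monomial basis and the basis of Chebyshev polynomials of the second kind.
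\end{fct}

\begin{lem}\label{l:fast}
Let $g$ be an $r$-term function whose intervals lie in $[0,1)$. The sketch of $g$ can be computed with $O(L(rd+t)\log^2(rd+t))$ operations.
\end{lem}

\begin{proof}
The integral of $g$ costs $O(rd)$ operations. The other coordinates form $2L$ groups, each of which asks for $S_{h,y}(g)$ at one value of $h$ and $t$ values of $y$. Fix such a group.

Take one term $p\one_{[\alpha,\beta)}$ of $g$, and put $q(x)=hp(hx)$, $a=\alpha/h$, $b=\beta/h$. We first find a polynomial $Q$ with $Q(x+1)-Q(x)=q(x)$, using the Euler--Maclaurin formula. Let $P'=q$, let $\sum_k\lambda_kz^k=z/(e^z-1)$, and put $Q=\sum_{k=0}^{d+1}\lambda_kP^{(k)}$. On polynomials the unit shift is the exponential of differentiation, so $Q$ has the required property. Its coefficients satisfy
\[
 i!\,Q_i=\sum_k\lambda_k\,(i+k)!\,P_{i+k},
\]
so they are obtained from one series inversion and one multiplication.

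An integer $i$ satisfies $a\le i+y<b$ exactly when $\lceil a-y\rceil\le i<\lceil b-y\rceil$. Hence
\[
 S_{h,y}(p\one_{[\alpha,\beta)})=Q(y+\lceil b-y\rceil)-Q(y+\lceil a-y\rceil).
\]
For $y\in[0,1)$, the number $\lceil a-y\rceil$ equals $\lfloor a\rfloor+1$ if $y<a-\lfloor a\rfloor$, and equals $\lfloor a\rfloor$ otherwise. The same holds for $b$. So the right-hand side is a piecewise polynomial in $y$ with at most two breakpoints, and four shifts of $Q$ give its coefficients.

Do this for all $r$ terms, sort the breakpoints, and take prefix sums of the changes in the coefficients. This expresses $y\mapsto S_{h,y}(g)$ as at most $2r+1$ disjoint pieces of degree at most $d+1$. Locate each of the $t$ shifts by binary search, and evaluate each piece at its shifts in batches of at most $d$. There are $O(r+t/d)$ batches, so Fact~\ref{f:poly} gives the stated bound.
\end{proof}

\begin{rem}
A vector in $\R^N$ can be viewed as a step function $g$ on $N$ equal cells, and then $V(g)\le2N\|g\|_1$. Lemmas~\ref{l:est} and~\ref{l:fast} thus give an $\ell_1$-sketch of length $O(\eps^{-2}\log^2(N/\eps))$, drawn independently of the data, which absorbs a batch of $r$ range updates in $r+\eps^{-2}$ operations, up to logarithmic factors. The Cauchy sketch of~\cite{MWXO22} spends about $r\eps^{-2}$ operations on such a batch.
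\end{rem}

\section{Pieces of arbitrary lengths}\label{s:lengths}

Lemma~\ref{l:est} needs $L$ to exceed the logarithm of $V(g)/\|g\|_1$. A density may have pieces of very different lengths, so this ratio is not bounded by any function of $m$, $n$ and $d$. In this section we get around the difficulty and prove the following.

\begin{thm}\label{t:comb}
Let $\cF$ be a family of $m$ functions, each an $n$-term function of degree $d$. A $(\delta,\eps)$-relative-error approximation of the $L_1$-distances in $\cF$ can be computed with $\Ot(m(nd+\eps^{-2}))$ operations of preprocessing and $\Ot(\eps^{-2})$ operations for each entry. The whole table takes $\Ot(mnd+m^2\eps^{-2})$ operations.
\end{thm}

Let $a_0<\dots<a_s$ be all the endpoints that occur in $\cF$, so that $s<2mn$. Let $\cP$ be the linear space of functions that vanish outside $[a_0,a_s)$ and agree with a polynomial of degree at most $d$ on each $[a_{i-1},a_i)$. Put
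\[
 \Lambda=1+\ln(2d+3),\qquad \gamma=2\Lambda\,(\lceil\log_2s\rceil+1).
\]
The next lemma writes the norm on $\cP$, approximately, as a difference of two norms to which Lemma~\ref{l:est} applies with a small $L$. Its proof is at the end of the section.

\begin{lem}\label{l:maps}
Let $\eta\in(0,1)$. There are a number $K=(mnd/\eta)^{O(1)}$ and linear maps $T_+,T_-$, from $\cP$ to functions that vanish outside $[0,1)$, such that every $f\in\cP$ satisfies
\begin{gather}
 \big|\,\|T_+f\|_1-\|T_-f\|_1-\|f\|_1\big|\le\eta\|f\|_1,\label{e:diff}\\
 \|T_\pm f\|_1\le2\gamma\|f\|_1,\qquad V(T_\pm f)\le K\|f\|_1.\label{e:reg}
\end{gather}
Each $T_\pm f_j$ is an $O(n\log(mn))$-term function with intervals in $[0,1)$, and all $2m$ of these can be computed with $\Ot(mnd)$ operations.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:comb}]
For $\eta\in(0,1)$ take the maps of Lemma~\ref{l:maps}, and let
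\begin{equation}\label{e:param}
 L=\lceil\log_2(K/\eta)\rceil+1,\qquad t\ge32\gamma^2L/\eta^2.
\end{equation}
By Lemma~\ref{l:est} and \eqref{e:reg}, the expected error of each of $\widehat N(T_+f)$ and $\widehat N(T_-f)$ is at most $2\eta\|f\|_1$. Together with \eqref{e:diff}, this shows that $\widehat D(f)=\widehat N(T_+f)-\widehat N(T_-f)$ satisfies
\begin{equation}\label{e:five}
 \E\,\big|\widehat D(f)-\|f\|_1\big|\le5\eta\|f\|_1\qquad\text{for every }f\in\cP.
\end{equation}

Now set $\eta=\eps/40$ and take the least admissible $t$. By Markov's inequality, the error of $\widehat D(f_j-f_k)$ is at most $(\eps/2)\|f_j-f_k\|_1$ with probability at least $3/4$. Let $D_{jk}$ be the median of $O(\ln(m/\delta))$ independent copies. The Chernoff bound and a union bound over the pairs give \eqref{e:goal} with probability at least $1-\delta$.

In each copy we sketch all the $T_\pm f_j$ with the same random numbers. As $L=\Ot(1)$ and $t=\Ot(\eps^{-2})$, Lemma~\ref{l:fast} bounds the cost by $\Ot(m(nd+\eps^{-2}))$. By linearity, $\widehat D(f_j-f_k)$ is then obtained with $O(Lt)$ operations.
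\end{proof}

We need three auxiliary statements for Lemma~\ref{l:maps}. The first is a form of Nikolskii's inequality, and the second comes from the classical bound on Lebesgue constants. Both are proved in the appendix.

\begin{lem}\label{l:nik}
If $g=p\one_I$ is a one-term function, then
\[
 \sup|g|\le(d+1)^2\|g\|_1/|I|,\qquad V(g)\le2(d+1)^3\|g\|_1/|I|.
\]
\end{lem}

\begin{lem}\label{l:proj}
For each bounded interval $I$ there is a linear map $\Pi_I$ from $L_1(I)$ to the polynomials of degree at most $d$ which fixes these polynomials and satisfies $\int_I|\Pi_If|\le\Lambda\int_I|f|$. If $f$ is given on $I$ as an $r$-term function, then $\Pi_If$ can be computed with $O(rd\log^2(d+1))$ operations.
\end{lem}

The third groups numbers by their order of magnitude. It is used again in Section~\ref{s:product}.

\begin{lem}\label{l:labels}
Let $B\ge2$. Given $r$ positive numbers in sorted order, we can, with $O(r)$ operations, give each a label in $\{0,\dots,2r\}$ and attach a number $\tau_c>0$ to each label $c$ in use, so that
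\begin{itemize}
\item[(i)] the numbers with label $c$ lie in $[\tau_c,B\tau_c)$;
\item[(ii)] if $c<c'$ are in use, then $\tau_{c'}\ge B^{c'-c}\tau_c$, with equality when $c'=c+1$.
\end{itemize}
In particular, two numbers differ by a factor greater than $B$ if their labels differ by at least $2$, and by a factor less than $B^2$ otherwise.
\end{lem}

\begin{proof}
Start with $c=0$ and with $\tau$ equal to the smallest number, and go through the numbers $x$ in increasing order. If $x<B\tau$, keep $(c,\tau)$. If $B\tau\le x<B^2\tau$, replace it by $(c+1,B\tau)$. If $x\ge B^2\tau$, replace it by $(c+2,x)$. In each case, then give $x$ the label $c$ and set $\tau_c=\tau$. Every step preserves (i) and (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:maps}]
We start from an expansion in the style of multiwavelets~\cite{A93}. Take a binary tree of depth $\lceil\log_2s\rceil$ with $\nu=2s-1$ nodes, whose leaves are the intervals $[a_{i-1},a_i)$ from left to right. For a node $v$, let $I_v$ be the union of the leaves in its subtree, and let $\bar v$ be its parent. For $f\in\cP$ put
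\[
 p_v=\Pi_{I_v}f,\qquad g_v=(p_v-p_{\bar v})\one_{I_v},
\]
with $p_{\bar v}=0$ when $v$ is the root. Each $g_v$ depends linearly on $f$. On a leaf $v$ we have $p_v=f$, so $f=\sum_vg_v$. The intervals of the two children of a node partition the interval of that node, and the intervals at any one depth are disjoint. Hence Lemma~\ref{l:proj} gives
\begin{equation}\label{e:mass}
 \sum_v\|g_v\|_1\le2\sum_v\int_{I_v}|p_v|\le\gamma\|f\|_1.
\end{equation}

\medskip\noindent\emph{Separating the scales.}
Apply Lemma~\ref{l:labels} to the lengths $|I_v|$, with $B=2\nu(d+1)^2\gamma/\eta$, and let $c(v)$ be the label of $v$. For $c\in\Z$ put
\[
 z_c=\sum_{v:\,c(v)=c}g_v,\qquad R_c=\sum_{c'\ge c+2}z_{c'}.
\]
At every point we have the telescoping identity
\[
 |f|=\sum_{c\in\Z}\big(|z_c+z_{c+1}+R_c|-|z_{c+1}+R_c|\big).
\]
Deleting $R_c$ from the $c$-th summand changes it by at most $2|R_c|$, and does not change it at all where $z_c=0$. We integrate and use Lemma~\ref{l:nik}, Lemma~\ref{l:labels} and \eqref{e:mass}:
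\begin{equation}\label{e:sep}
\begin{split}
 \Big|\,\|f\|_1-\sum_c\|z_c+z_{c+1}\|_1+\sum_c\|z_c\|_1\Big|
 &\le2\sum_v\ \sum_{v':\,c(v')\ge c(v)+2}|I_v|\,\sup|g_{v'}|\\
 &\le\frac{2\nu(d+1)^2}{B}\sum_{v'}\|g_{v'}\|_1\ \le\ \eta\|f\|_1.
\end{split}
\end{equation}

\medskip\noindent\emph{Defining the maps.}
A \emph{block} is a pair $(C,w)$, where $C=\{c,c+1\}$ for some $c\in\Z$, the node $w$ has its label in $C$, and no proper ancestor of $w$ does. The members of the block are the nodes in the subtree of $w$ (including $w$) whose label is in $C$. Every node is a member of exactly two blocks, so there are at most $2\nu$ blocks. Let $g_{C,w}$ be the sum of $g_v$ over the members. It vanishes outside $I_w$, and for fixed $C$ these intervals are disjoint. Thus
\[
 \|z_c+z_{c+1}\|_1=\sum_w\|g_{C,w}\|_1.
\]

Cut $[0,1)$ into $2\nu$ equal half-open slots and give each block its own slot. Move $g_{C,w}$ from $I_w$ to its slot by the increasing affine map, and multiply its values by $2\nu|I_w|$. This preserves the $L_1$-norm. Let $T_+f$ be the sum of the functions so obtained. Define $T_-f$ in the same way from the one-element sets $C=\{c\}$. The blocks and the slots do not depend on $f$, so both maps are linear. We have
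\[
 \|T_+f\|_1=\sum_c\|z_c+z_{c+1}\|_1,\qquad\|T_-f\|_1=\sum_c\|z_c\|_1,
\]
and hence \eqref{e:sep} is exactly \eqref{e:diff}.

The function $T_\pm f$ is a sum of moved copies of the $g_v$, at most two for each $v$. A copy of $g_v$ in the block $(C,w)$ is a one-term function of norm $\|g_v\|_1$. Its interval has length $|I_v|/(2\nu|I_w|)$, which is at least $1/(2\nu B^2)$ because $|c(v)-c(w)|\le1$. Now Lemma~\ref{l:nik} and \eqref{e:mass} give \eqref{e:reg} with $K=8\nu B^2(d+1)^3\gamma$.

\medskip\noindent\emph{Counting the operations.}
The tree and the labels take $\Ot(mn)$ operations. So do the blocks, which we find by walking from each node to the root.

Fix $j$. By sorting and prefix sums, rewrite $f_j$ as fewer than $2n$ disjoint pieces. Call a node $v$ \emph{active} if the interior of $I_v$ contains an endpoint of $f_j$. There are at most $2n$ active nodes at each depth, and they are found by searching the tree for the endpoints. If $\bar v$ is not active, then $f_j$ is a polynomial on $I_{\bar v}$, so $p_v=p_{\bar v}$ and $g_v=0$. We therefore need $p_v$ only at the root and at the children of active nodes; these include all the active nodes. At one depth there are at most $4n$ such nodes. Their intervals are disjoint, so $f_j$ has $O(n)$ pieces on them in total. By Lemma~\ref{l:proj} and Fact~\ref{f:poly}, computing and moving the $O(n\log(mn))$ remaining terms $g_v$ takes $\Ot(nd)$ operations.
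\end{proof}

\section{All pairs by matrix multiplication}\label{s:product}

In Theorem~\ref{t:comb} each pair of sketches is still compared separately. Doing all the comparisons together gives our main result.

\begin{thm}\label{t:main}
Let $\cF$ be a family of $m$ functions, each an $n$-term function of degree $d$. A $(\delta,\eps)$-relative-error approximation of all $L_1$-distances in $\cF$ can be computed with
\[
 \Ot\big(mnd+M(m,\lceil\eps^{-2}\rceil)\big)
\]
operations.
\end{thm}

For $q\le m^{0.17}$ one can take $M(m,q)=m^2(\log m)^{O(1)}$, by a result of Coppersmith~\cite{C82} (see~\cite{W14} for a count of all the operations). For $q\le m^{0.321}$ one can take $M(m,q)=m^{2+o(1)}$~\cite{VXXZ24}. This yields the following.

\begin{cor}\label{c:opt}
The approximation can be computed with $\Ot(mnd+m^2)$ operations if $\eps\ge m^{-0.08}$, and with $\Ot(mnd+m^{2+o(1)})$ operations if $\eps\ge m^{-0.16}$.
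\end{cor}

\begin{rem}
The recent preprint~\cite[Corollary~1.2]{U26b} gives $M(m,q)=m^{2+o(1)}$ for $q\le m^{1/2}$. With it, the second bound of Corollary~\ref{c:opt} extends to $\eps\ge m^{-1/4}$.
\end{rem}

The proof of Theorem~\ref{t:main} rests on the next lemma, which handles distances in a known range of polynomial width. We prove the lemma after the theorem.

\begin{lem}\label{l:window}
Let $G=64m^2/\eps$. Let $\phi_1,\dots,\phi_{m'}$, with $m'\le4m$, be functions of the form $(f_j-f_k)/\tau$, each given by its $j$, $k$ and $\tau$. With $\Ot(mnd+M(m,\lceil\eps^{-2}\rceil))$ operations we can compute numbers $E_{ab}$ such that, with probability at least $1-\delta/2$,
\[
 \big|E_{ab}-\|\phi_a-\phi_b\|_1\big|\le\frac\eps8\,\|\phi_a-\phi_b\|_1
\]
holds for all $a,b$ with $1/2\le\|\phi_a-\phi_b\|_1\le G$.
\end{lem}

The distances in $\cF$ may occupy as many as $m-1$ such ranges. We bring them into one range with the help of a minimum spanning tree, a device known from proximity search (see, e.\,g.,~\cite{H01}).

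\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $\Delta_{jk}=\|f_j-f_k\|_1$. Apply Theorem~\ref{t:comb} with accuracy $1/2$ and failure probability $\delta/2$. With $\Ot(mnd+m^2)$ operations we get symmetric weights $w_{jk}$ satisfying
\[
 w_{jk}/2\le\Delta_{jk}\le2w_{jk}.
\]
We assume that this step succeeds. The zero weights identify the equal functions, and we keep one function from each group. So we may also assume that $w_{jk}>0$ for $j\ne k$.

Compute a minimum spanning tree for these weights. Label its edges by Lemma~\ref{l:labels}, with $B=32m/\eps$. For $c\in\Z$, let $\cC_c$ be the partition of $[m]$ into the components formed by the tree edges of label at most $c$. For $j\ne k$, let $c(j,k)$ be the largest label on the tree path from $j$ to $k$. Equivalently, it is the least $c$ for which $j$ and $k$ lie in one class of $\cC_c$. Since the tree is minimal, no edge of the path is heavier than $w_{jk}$. This and the triangle inequality give, for $c=c(j,k)$,
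\begin{equation}\label{e:range}
 \tau_c/2\le\Delta_{jk}\le2mB\tau_c=G\tau_c.
\end{equation}

Let $j'$ and $k'$ be the least elements of the classes of $j$ and $k$ in $\cC_{c-2}$. Then $c(j',k')=c$, so \eqref{e:range} also holds for $\Delta_{j'k'}$. An edge of label at most $c-2$ has weight less than $\tau_c/B$. Hence $\Delta_{jj'}$ and $\Delta_{kk'}$ are at most $2m\tau_c/B$, and
\begin{equation}\label{e:rep}
 |\Delta_{j'k'}-\Delta_{jk}|\le4m\tau_c/B\le(\eps/4)\Delta_{jk}.
\end{equation}

For each label $c$ in use and each class $A\in\cC_{c-2}\setminus\cC_c$, let $A^+$ be the class of $\cC_c$ that contains $A$, and put
\[
 \phi_{A,c}=(f_{\min A}-f_{\min A^+})/\tau_c.
\]
The classes of all the partitions form a laminar family, so there are fewer than $2m$ of them. For a fixed $A$, the integers $c$ with $A\in\cC_c$ are consecutive, so $A\in\cC_{c-2}\setminus\cC_c$ for at most two values of $c$. Thus there are at most $4m$ functions $\phi_{A,c}$. We apply Lemma~\ref{l:window} to them, with fresh random numbers.

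Given $j\ne k$, let $c=c(j,k)$, and let $A$ and $A'$ be the classes of $j$ and $k$ in $\cC_{c-2}$. They are distinct subsets of one class of $\cC_c$. So $\phi_{A,c}$ and $\phi_{A',c}$ are both defined, and their distance is $\Delta_{j'k'}/\tau_c\in[1/2,G]$. Let $D_{jk}$ be $\tau_c$ times the estimate of this distance. If Lemma~\ref{l:window} succeeds, then by \eqref{e:rep}
\[
 |D_{jk}-\Delta_{jk}|\le\Big(\frac\eps8\Big(1+\frac\eps4\Big)+\frac\eps4\Big)\Delta_{jk}\le\frac\eps2\,\Delta_{jk}.
\]
The total failure probability is at most $\delta$. The tree, the $O(m)$ relevant partitions, and the numbers $c(j,k)$ take $O(m^2)$ operations.
\end{proof}

It remains to prove Lemma~\ref{l:window}. We replace $\psi$ by a random trigonometric function, using the classical formula
\begin{equation}\label{e:cos}
 |a|=\frac2\pi\int_0^\infty\frac{1-\cos ua}{u^2}\,{\rm d}u.
\end{equation}
Sampling the frequency in such a formula is the random features method of Rahimi and Recht~\cite{RR07}. The point of the next lemma is that the square of the replacement is again bounded by a multiple of $|ab|$, so that Lemma~\ref{l:pair} still applies.

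\begin{lem}\label{l:cos}
Let $W>0$, let $\ln u$ be uniform on $[-W,W]$, and put
\[
 \psi_u(a,b)=\frac{4W}{\pi u}\big(1-\cos ua-\cos ub+\cos u(a+b)\big).
\]
Then for all real $a,b$ we have
\[
 \psi_u(a,b)^2\le7W^2|ab|,\qquad|\E\,\psi_u(a,b)-\psi(a,b)|\le e^{-W}(|ab|+4).
\]
\end{lem}

\begin{proof}
Let $\kappa(u)$ be the expression in parentheses. It factors as
\[
 \kappa(u)=-4\sin(ua/2)\,\sin(ub/2)\,\cos(u(a+b)/2).
\]
So $|\kappa(u)|\le4$ and $|\kappa(u)|\le u^2|ab|$. The product of these two bounds gives the first claim, since $64/\pi^2<7$.

By \eqref{e:cos} we have $\psi(a,b)=\frac2\pi\int_0^\infty\kappa(u)u^{-2}\,{\rm d}u$, and $\E\,\psi_u(a,b)$ is the same expression with the integral restricted to $[e^{-W},e^W]$. The two bounds on $\kappa$ show that the omitted integrals are at most $e^{-W}|ab|$ and $4e^{-W}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:window}]
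Let $\eta=\eps/288$. Take $T_\pm$ from Lemma~\ref{l:maps} and $L$ from \eqref{e:param}, and put
\[
 W=\big\lceil\ln\big(2L(8\gamma^2G^2+4)/\eta\big)\big\rceil,\qquad
 t=\big\lceil64\gamma^2W^2L/\eta^2\big\rceil.
\]
This $t$ satisfies \eqref{e:param}, and $Lt=\Ot(\eps^{-2})$. Draw independent frequencies $u_{\ell i}$ as in Lemma~\ref{l:cos}. Define $\widetilde N(g)$ by \eqref{e:est}, with $\psi_{u_{\ell i}}$ in place of $\psi$ in the summand $(\ell,i)$.

Condition on the sketch of $g$. By Lemma~\ref{l:cos}, the mean of $\widetilde N(g)$ is then within $t^{-1}e^{-W}\sum_{\ell,i}(|X_{\ell i}Y_{\ell i}|+4)$ of $\widehat N(g)$, and its variance is at most $7W^2t^{-2}\sum_{\ell,i}|X_{\ell i}Y_{\ell i}|$. Taking expectations with Lemma~\ref{l:pair}, we find
\[
 \E\,|\widetilde N(g)-\widehat N(g)|\le Le^{-W}(2\|g\|_1^2+4)+4W\sqrt{L/t}\,\|g\|_1.
\]
Let $f\in\cP$ with $1/2\le\|f\|_1\le G$, and let $g=T_\pm f$. Since $\|g\|_1\le2\gamma\|f\|_1$, the first term on the right is at most $\eta/2\le\eta\|f\|_1$, and the second is at most $\eta\|f\|_1$. By \eqref{e:five}, the estimate $\widetilde D(f)=\widetilde N(T_+f)-\widetilde N(T_-f)$ therefore has expected error at most $9\eta\|f\|_1$. With probability at least $3/4$ its error is at most $36\eta\|f\|_1=(\eps/8)\|f\|_1$. We let $E_{ab}$ be the median of $O(\ln(m/\delta))$ independent copies of $\widetilde D(\phi_a-\phi_b)$. This gives the required probability.

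We now compute one copy for all $a,b$. The sketches of the $T_\pm f_j$, and by linearity those of the $T_\pm\phi_a$, take $\Ot(m(nd+\eps^{-2}))$ operations. Fix one of the two signs and a pair $(\ell,i)$. Write $u=u_{\ell i}$, and let $X_a,Y_a$ be the corresponding coordinates of the sketch of $T_\pm\phi_a$. Form the row vector
\[
 \xi_a=\big(1,\ \cos uX_a,\ \sin uX_a,\ \cos uY_a,\ \sin uY_a,\ \cos u(X_a+Y_a),\ \sin u(X_a+Y_a)\big).
\]
The formula for the cosine of a difference gives
\[
 \psi_u(X_a-X_b,\,Y_a-Y_b)=\frac{4W}{\pi u}\;\xi_a\,{\rm diag}(1,-1,-1,-1,-1,1,1)\,\xi_b^{T}.
\]
Concatenate these vectors over both signs and all $(\ell,i)$, and absorb the diagonal matrices and the factors $\pm4W/(\pi ut)$ into the right-hand factor. Apart from the terms $|\int T_\pm(\phi_a-\phi_b)|$, which cost $O(m^2)$ operations in all, the numbers $\widetilde D(\phi_a-\phi_b)$ are then the entries of the product of an $m'\times14Lt$ matrix and a $14Lt\times m'$ matrix. This product splits into $\Ot(1)$ products of shape $m\times\lceil\eps^{-2}\rceil\times m$.
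\end{proof}

\begin{rem}[on optimality]
Let $\delta\le1/4$. Any algorithm writes $\Omega(m^2)$ numbers, and it must also read $\Omega(mnd)$ numbers in expectation. To see this, let every $f_j$ be the uniform density on $[0,1)$, written as $n$ disjoint pieces of formal degree $d$. Group the coefficients of each piece into $\lfloor(d+1)/2\rfloor$ disjoint pairs. Any one pair can be changed slightly so that the function remains a density, and then some distance becomes positive. The all-zero table must be output with probability at least $3/4$ before the change and at most $1/4$ after it. So on the original input each pair is inspected with probability at least $1/2$. The first bound of Corollary~\ref{c:opt} is therefore optimal up to logarithmic factors.
\end{rem}

\begin{rem}[on the matrix product]
Some matrix product has to appear in Theorem~\ref{t:main}. Represent $x\in\{0,1\}^n$ by the density $\frac1n\sum_i\one_{[2i+x_i,\,2i+x_i+1)}$. The $L_1$-distances are $2/n$ times the Hamming distances, and for $\eps\le1/(4n)$ rounding recovers them exactly. Hamming distances determine inner products (see, e.\,g.,~\cite{KLP25}). So the problem for $2m$ densities with $n=\lfloor1/(4\eps)\rfloor$ pieces is at least as hard as multiplying $0$--$1$ matrices of shape $m\times n\times m$.
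\end{rem}

\begin{que}
The inner dimension of the product is about $\eps^{-2}$ in Theorem~\ref{t:main} and about $\eps^{-1}$ in the last remark. Which of the two gives the true cost when $\eps$ is much smaller than $m^{-1/4}$?
\end{que}

\section{Appendix}

\subsection{The supremum and the variation of a polynomial}

\begin{proof}[Proof of Lemma~\ref{l:nik}]
By an affine change of variable we may take $I=[0,1)$. The orthonormal Legendre polynomial of degree $k$ on this interval is bounded in absolute value by $\sqrt{2k+1}$, and $\sum_{k=0}^d(2k+1)=(d+1)^2$. Expanding $p$ in this basis and applying the Cauchy--Schwarz inequality, we get
\[
 (\sup|g|)^2\le(d+1)^2\int g^2\le(d+1)^2\,\sup|g|\cdot\|g\|_1.
\]
This proves the first bound. The function $g$ has at most two jumps, each of size at most $\sup|g|$. Between them it has at most $d$ monotone stretches, each of variation at most $2\sup|g|$. Hence $V(g)\le2(d+1)\sup|g|$, and the second bound follows.
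\end{proof}

\subsection{A projection with small $L_1$-norm}

\begin{proof}[Proof of Lemma~\ref{l:proj}]
By an affine change of variable we may take $I=[-1,1]$. Associate with $f\in L_1(I)$ the odd periodic function $F(\theta)=f(\cos\theta)\sin\theta$. It satisfies $\int_{-\pi}^\pi|F|=2\int_I|f|$. Its Fourier sum of order $d+1$ is
\[
 \sum_{k=1}^{d+1}\widehat F_k\sin k\theta,\qquad\text{where}\quad
 \widehat F_k=\frac2\pi\int_0^\pi F(\theta)\sin k\theta\,{\rm d}\theta.
\]
The Chebyshev polynomials of the second kind satisfy $U_{k-1}(\cos\theta)\sin\theta=\sin k\theta$. So the Fourier sum is the function associated with the polynomial
\[
 \Pi_If:=\sum_{k=1}^{d+1}\widehat F_k\,U_{k-1}.
\]
This map is linear and fixes $U_0,\dots,U_d$, hence all polynomials of degree at most $d$.

The Fourier sum is the convolution of $F$ with the Dirichlet kernel $\sin((d+\frac32)\theta)/(2\pi\sin(\theta/2))$. The $L_1$-norm of this kernel on $[-\pi,\pi]$ is at most
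\[
 \frac1\pi\int_0^\pi\min(2d+3,\ \pi/\theta)\,{\rm d}\theta=1+\ln(2d+3)=\Lambda.
\]
This gives the bound on $\int_I|\Pi_If|$.

For the cost it is enough, by linearity, to treat one term $f=p\one_{[\alpha,\beta)}$ with $-1\le\alpha<\beta\le1$. Write $p=\sum_{i=1}^{d+1}b_iU_{i-1}$. From $2\sin i\theta\sin k\theta=\cos(i-k)\theta-\cos(i+k)\theta$ we get
\[
 \widehat F_k=\sum_{i=1}^{d+1}b_i\,(e_{i-k}-e_{i+k}),\qquad\text{where}\quad
 e_l=\frac1\pi\int_{\arccos\beta}^{\arccos\alpha}\cos l\theta\,{\rm d}\theta.
\]
Each of the $O(d)$ numbers $e_l$ has a closed form, and all the $\widehat F_k$ are obtained from two polynomial multiplications. Together with the two changes of basis and the two affine substitutions, this takes $O(d\log^2(d+1))$ operations by Fact~\ref{f:poly}.
\end{proof}

\end{document}
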